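# Spectral Bounds on the Approximation Power of Feedforward Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The size that a feedforward network with a piecewise linear activation function needs in order to approximate a function of many variables is related to the spectrum of the Hessian. First, a network of depth $d$ whose activation has $t$ pieces is shown to need at least
$$c\,\frac{d}{t-1}\Big(\sum_i|\lambda_i|^{\frac1{2d+1}}\Big)^{1+\frac1{2d}}\varepsilon^{-\frac1{2d}}$$
hidden units to approximate a quadratic function on $[0,1]^n$ within a small error $\varepsilon$. Here the $\lambda_i$ are the eigenvalues of the Hessian, of any signs, and $c$ is an absolute constant. The bound extends to twice continuously differentiable functions. Second, the bound is shown to be attained for every spectrum, up to an absolute constant. The proof replaces the count of break points on a segment by a plank theorem for the nuclear norm.

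## 1. Introduction

A network with a piecewise linear activation function can follow a curved function only by cutting the domain into many small linear regions. Most lower bounds for a given smooth target exploit this along a single segment: the network has few break points there, whereas the target requires many (Telgarsky, 2016; Yarotsky, 2017; Liang & Srikant, 2017; Safran & Shamir, 2017).

Mehrabi, Tchamkerten and Yousefi (2018) sharpened this argument for general feedforward networks. They showed that a function with a positive definite Hessian needs at least a constant times $d\,\varepsilon^{-1/(2d)}$ rectified linear units (ReLUs) at depth $d$. They gave two estimates of the constant, one through the smallest eigenvalue of the Hessian and one through its trace. They observed that neither estimate dominates the other and that their dependence on the dimension is weak. Both estimates vanish for the inner product $x\cdot y$.

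In this paper we find the function of the eigenvalues that belongs in these bounds. It is the Schatten quasi-norm of the Hessian with exponent $1/(2d+1)$. The resulting lower bound (Theorem 2) gains a factor of order at least $n$ over the smallest-eigenvalue bound, and it does not require a definite Hessian. It follows from a statement about networks alone (Theorem 1): some linear region contains a polytope whose inverse widths, raised to the power $1/d$, have a small sum.

We then show that no bound in terms of the spectrum can be better by more than an absolute constant when the error is small (Theorem 3). In particular, approximating a weighted sum of squares or an inner product term by term is optimal at every depth, up to a constant that does not depend on the number of terms. For arbitrary quadratic functions on the cube or the ball, we determine the minimal size within a factor $O((\log n)^{3/(2d)})$ (Theorem 4).

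Section 2 fixes the notation and Section 3 states the results. Section 4 relates them to earlier work, and the proofs are in Section 5.

## 2. Preliminaries

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. We write $|v|$ and $|v|_\infty$ for the Euclidean and maximum norms, and $z_+=\max(z,0)$. The domain $\mathcal R\subset\mathbb R^n$ is compact and convex. Functions in $C^2(\mathcal R)$ have second derivatives that are continuous up to the boundary.

For $t\ge2$, let $\Sigma_t$ be the set of functions $\sigma:\mathbb R\to\mathbb R$ that are affine on each of the $t$ open intervals determined by some $t-1$ *thresholds*. Continuity is not assumed. An example is
$$\sigma_t(z)=\sum_{j=0}^{t-2}(z-j)_+,$$
and $\sigma_2$ is the ReLU.

A network is an acyclic graph. Each hidden unit applies $\sigma$ to an affine function of the input and of earlier units, and the output is an affine function of the input and of all hidden units. A hidden unit belongs to *layer* $\ell$ if the longest path ending at it contains $\ell$ hidden units. Connections may skip layers, and the weights are unrestricted.

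**Definition 1 (Size and width).** The set $\mathbb F_\sigma(N,d)$ consists of the networks with activation $\sigma$, at most $N$ hidden units and at most $d$ layers. We call $\omega=N/d$ the width. A network $f$ is an $\varepsilon$-approximation of $g$ if $\sup_{\mathcal R}|f-g|\le\varepsilon$. The least $N$ for which $\mathbb F_\sigma(N,d)$ contains one is denoted by $N_{\sigma,d}(g,\varepsilon)$.

**Definition 2 (Schatten quasi-norm).** For $p>0$ and a matrix $M$ with singular values $s_i(M)$, let $\|M\|_p=(\sum_is_i(M)^p)^{1/p}$. Thus $\|M\|_1$ is the nuclear norm and $\|M\|_2$ is the Frobenius norm.

**Lemma 1.** If $p,p'>0$ and $1/r=1/p+1/p'$, then $\|MM'\|_r\le\|M\|_p\|M'\|_{p'}$.

*Proof.* For every $r>0$ we have $\sum_is_i(MM')^r\le\sum_is_i(M)^rs_i(M')^r$, with singular values in decreasing order (Horn & Johnson, 1991, Theorem 3.3.14). Apply Hölder's inequality to the right-hand side. ∎

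**Definition 3 (Box).** For $x\in\mathbb R^n$ and a matrix $Y$ with $n$ columns and rank $n$, let
$$\mathcal B(x,Y)=\{x+v:\ |Yv|_\infty<1\}.$$

The number of rows of $Y$ is arbitrary, so a box may have more than $2n$ facets. If $Y$ is diagonal, then the box is rectangular and the $s_i(Y)$ are the inverses of its half-sides.

Throughout the paper,
$$q=\frac1{2d+1},\qquad \Lambda_n(W)=\min\big\{W+n^{3/2},\ W\log(en)+n\big\}.$$
The function $\Lambda_n$ is increasing and concave, and $\Lambda_n(W)\ge n$.

## 3. Main Results

**Theorem 1.** *Let $f\in\mathbb F_\sigma(N,d)$, $\sigma\in\Sigma_t$, have $n$ inputs. Every box $\mathcal B(x_0,Y_0)$ with $Y_0^TY_0=I$ contains a box $\mathcal B(x,Y)$ on which $f$ is affine and for which*
$$\sum_{i=1}^ns_i(Y)^{1/d}\le C\,\Lambda_n\big((t-1)\omega\big).\tag{1}$$

For $n=1$, the theorem gives a linear piece of length at least $(C((t-1)\omega+1))^{-d}$, as the count of break points does. For $n>1$, it says that the network must divide its width among the directions, a resolution $s_i$ in one direction costing $s_i^{1/d}$.

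**Theorem 2.** *Let $\mathcal R=[0,1]^n$, $g\in C^2(\mathcal R)$ and $\sigma\in\Sigma_t$.*

*(a) Let $A$ be a symmetric matrix of rank $r\ge1$. Suppose that $\nabla^2g=A$ on $\mathcal R$, or that $\nabla^2g\succeq A\succeq0$ on $\mathcal R$. If $f\in\mathbb F_\sigma(N,d)$ is an $\varepsilon$-approximation of $g$, then*
$$\Lambda_r\big((t-1)\omega\big)\ge c\Big(\frac{\|A\|_q}{\varepsilon}\Big)^{\frac1{2d}}.\tag{2}$$

*(b) With no assumption on the Hessian,*
$$\liminf_{\varepsilon\to0}\ \varepsilon^{\frac1{2d}}N_{\sigma,d}(g,\varepsilon)\ge\frac{c\,d}{t-1}\,\min_{x\in\mathcal R}\|\nabla^2g(x)\|_q^{\frac1{2d}}.$$

For example, $\sum_{i=1}^ne^{x_i}\cos y_i$ is harmonic on $[0,1]^{2n}$, and its Hessian has eigenvalues $\pm e^{x_i}$. For small $\varepsilon$, it requires at least $c\,d\,n\,(n/\varepsilon)^{1/(2d)}$ ReLUs.

The next theorem gives the matching construction.

**Theorem 3.** *Let $g$ be quadratic on $[0,1]^n$. Suppose that its Hessian $A$ has rank $r\ge1$ and is diagonal, or block diagonal with blocks of size at most two. Put $T=(\|A\|_q/\varepsilon)^{1/(2d)}$. Then*
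$$N_{\sigma_t,d}(g,\varepsilon)\le\frac{d\,T}{t-1}+3dr .$$
*The network is a sum of separate networks, one for each nonzero eigenvalue.*

**Corollary 1.** *Under the assumptions of Theorem 3, if $T\ge C(r^{3/2}+(t-1)r)$, then*
$$c\,\frac{d\,T}{t-1}\le\min_{\sigma\in\Sigma_t}N_{\sigma,d}(g,\varepsilon)\le N_{\sigma_t,d}(g,\varepsilon)\le2\,\frac{d\,T}{t-1}.$$

*Proof.* Inequality (2) gives $(t-1)\omega\ge cT-r^{3/2}$. The assumption on $T$ absorbs this additive term and the one in Theorem 3. ∎

Every spectrum is the spectrum of a diagonal matrix. Hence, for small $\varepsilon$, a lower bound that depends only on $t$, $d$, $\varepsilon$ and the eigenvalues can improve on Theorem 2 by at most an absolute constant. Corollary 1 is also a direct sum theorem: sharing units among the terms of $\sum_i\lambda_ix_i^2$ saves at most a constant factor.

**Corollary 2.** *Let $g(x)=x\cdot x$ on $[0,1]^n$, or $g(x,y)=x\cdot y$ on $[0,1]^{2n}$. If $\varepsilon\le n(Cn)^{-d}$, then*
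$$c\,d\,n\,(n/\varepsilon)^{\frac1{2d}}\le N_{\sigma_2,d}(g,\varepsilon)\le C\,d\,n\,(n/\varepsilon)^{\frac1{2d}}.$$

*Proof.* The eigenvalues equal $2$ in the first case and $\pm1$ in the second. So $T$ equals $n(2n/\varepsilon)^{1/(2d)}$ or twice that, and Corollary 1 applies. ∎

For a general quadratic function, the position of the eigenvectors relative to the domain also matters. Define
$$\mathcal M=\begin{cases}\{M\succeq0:\ \operatorname{tr}M\le1\}&\text{if $\mathcal R$ is the Euclidean unit ball,}\\ \{M\succeq0:\ M_{ii}\le1\text{ for all }i\}&\text{if }\mathcal R=[-1,1]^n,\end{cases}$$
and
$$\Phi(A)=\max_{M\in\mathcal M}\|M^{1/2}AM^{1/2}\|_q .$$

**Theorem 4.** *Let $\mathcal R$ be the unit ball or $[-1,1]^n$, and let $g$ be quadratic with Hessian $A\ne0$. Put $T=(\Phi(A)/\varepsilon)^{1/(2d)}$ and $L=\log(en)$. Let $\kappa=1$ for the ball and $\kappa=L$ for the cube. Then*
$$c\,d\,T\kappa^{-\frac1{2d}}-d\,n^{3/2}\le N_{\sigma_2,d}(g,\varepsilon)\le C\big(d\,TL^{\frac1d}+dn+nL\big).$$
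*For the ball, $T=\sum_i(|\lambda_i|/\varepsilon)^{1/(2d)}$, where the $\lambda_i$ are the eigenvalues of $A$.*

The leading terms differ by a factor of at most $CL^{3/(2d)}$, which is an absolute constant once $d\ge\log L$.

## 4. Comparison with Previous Works

Consider a quadratic function on $[0,1]^n$ with Hessian $A$. Theorem 1 of Mehrabi et al. (2018) gives
$$((t-1)\omega+1)^{2d}\ge \frac{n\min_i|\lambda_i|}{16\varepsilon}$$
when $A$ is definite. Their Theorem 2 gives the same inequality with $|\operatorname{tr}A|/n$ in the numerator. We have
$$\|A\|_q\ge n^{2d+1}\min_i|\lambda_i|\qquad\text{and}\qquad\|A\|_q\ge|\operatorname{tr}A|.$$
So, for small $\varepsilon$ and up to an absolute constant, (2) implies both bounds and multiplies the number of units in the first by at least $n$. The fixed-depth bounds of Yarotsky (2017), Safran & Shamir (2017) and Petersen & Voigtlaender (2018) also restrict the network to lines, so they do not add up the costs of different directions.

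Lai, Sun & Wang (2026) treat strongly convex targets by combining a count of linear regions (see Raghu et al., 2017) with the isodiametric inequality. Their bound is stated with an unspecified constant that depends on the dimension. If one tracks that constant on the span of the top $k$ eigenvectors, one obtains the fourth row of Table 1, where $\bar\lambda_k$ is the geometric mean of the top $k$ eigenvalues.

That row has the right order for $x\cdot x$. It has two limitations.

- It bounds the diameters of the regions, which requires a definite Hessian.
- It sees one scale of the spectrum at a time. For $\lambda_i=i^{-(2d+1)}$ it gives $O(\varepsilon^{-1/(2d)})$, whereas Corollary 1 shows that the true order is $(\log n)^{1+1/(2d)}\varepsilon^{-1/(2d)}$.

**Table 1.** Lower bounds on $(t-1)\,\omega\,\varepsilon^{1/(2d)}$ for small $\varepsilon$, up to absolute constants.

| Method | Hessian $A$ | $x\cdot x$ | $x\cdot y$ |
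|---|---|---|---|
| Mehrabi et al., Theorem 1 | $(n\lambda_{\min})^{1/(2d)}$ for $A\succ0$ | $n^{1/(2d)}$ | $0$ |
| Mehrabi et al., Theorem 2 | $(\lvert\operatorname{tr}A\rvert/n)^{1/(2d)}$ | $1$ | $0$ |
| Best single segment | $\max_{v\in[-1,1]^n}\lvert v^TAv\rvert^{1/(2d)}$ | $n^{1/(2d)}$ | $n^{1/(2d)}$ |
| Counting regions | $\max_kk(k\bar\lambda_k)^{1/(2d)}$ for $A\succ0$ | $n^{1+1/(2d)}$ | not directly applicable |
| This paper | $\lVert A\rVert_{1/(2d+1)}^{1/(2d)}$ | $n^{1+1/(2d)}$ | $n^{1+1/(2d)}$ |

Minimax rates over Hölder balls, such as those of Nagler (2026), concern the hardest function of a class. They give no lower bound for a prescribed function.

Theorem 1 is related to the plank theorems of Bang (1951) and Ball (1991). Ball proved that, for any $W$ hyperplanes, a symmetric convex body contains a translate of itself scaled by $1/(W+1)$ whose interior avoids them. Applied layer by layer, this gives (1) with $n((t-1)\omega+1)$ on the right. Proposition 1 below removes the factor $n$ by letting the shape of the box adapt to the hyperplanes.

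Several of our tools come from elsewhere.

- Finding a point far from given hyperplanes by studying the product of their equations is the polynomial method for planks (Ortega-Moreno, 2021; Glazyrin, Karasev & Polyanskii, 2023).
- Sums of inverse squared distances, as in Lemma 3, appear in the strong polarization problem (see Ambrus & Nietert, 2019). The corresponding matrix defines the ellipsoid of Dikin (1967).
- The squared cosine in Lemma 4 is the density of least Fisher information on an interval (see Bickel, 1981).
- Lemma 5(a) adapts the squaring network of Yarotsky (2017); see Lu et al. (2021) for a wide version.
- Lemma 6 is a variational argument in the manner of Lewis (1978).

Some gaps remain. Our constants are not optimized, and for small $n$ the explicit bounds of Mehrabi et al. are numerically better when they apply. For ReLUs and $Cr\le T\le Cr^{3/2}$, Theorems 2 and 3 match only up to a factor $\log(er)$. We do not know whether the powers of $L$ in Theorem 4 are necessary.

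## 5. Analysis

Lemmas 2 and 3 lead to Proposition 1, which handles one layer. Lemma 4 provides the random vector that this proposition needs, and it also yields Proposition 2, which bounds the error on a box from below. These two propositions give Theorems 1 and 2. The constructions come last.

**Lemma 2.** *For every real affine function $\ell$ of one variable and every $b\in\mathbb R$,*
$$\int_1^2\log|\ell(\theta)|\,d\theta\ge\log|\ell(1)|-3,\qquad\int_1^2\big(\log|1+\theta b|-\theta b\big)\,d\theta\ge-56b^2 .$$

*Proof.* For every $a\in\mathbb R$ we have $\int_1^2\log|\theta-a|\,d\theta\ge-1-\log2$, the minimum being at $a=3/2$.

For the first inequality we may assume $\ell(\theta)=\theta-a$. If $|1-a|\le2$, use the bound just stated. Otherwise $|\theta-a|\ge|1-a|/2$ on $[1,2]$.

For the second, if $|b|\le1/4$, use $\log(1+s)\ge s-s^2$ for $|s|\le1/2$. If $|b|>1/4$, the integral is at least $-1-\log8-\frac32|b|\ge-56b^2$. ∎

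The next lemma moves a point away from $k$ arbitrary hyperplanes while keeping it away from any number of distant ones.

**Lemma 3.** *Let $\ell_1,\dots,\ell_k$ be nonconstant affine functions on $\mathbb R^n$, and let $y_1,\dots,y_m$ satisfy $\sum_iy_iy_i^T\preceq I$. There is a point $x$, at which no denominator below vanishes, such that*
$$|x|^2+\sum_{j=1}^k\frac{|\nabla\ell_j|^2}{\ell_j(x)^2}+\sum_{i=1}^m\frac{|y_i|^2}{(1+y_i\cdot x)^2}\le450(k+n).\tag{3}$$

*Proof.* Let $\Gamma$ be a standard Gaussian vector. Let $P$ be a real multiple of $\prod_j\ell_j$, normalized so that $\mathbb E\,P(\Gamma/16)^2=1$. For $z\in\mathbb C^n$, with the bilinear dot product, define
$$\psi(z)=P(z)\,e^{-2z\cdot z}\prod_i(1+y_i\cdot z)e^{-y_i\cdot z}.$$
Put $\mu=6k+2n$. We show that (3) holds on average under the density proportional to $\psi^2$ on $\mathbb R^n$.

*Step 1: the mass of $\psi^2$.* For $\theta\ge1$ we have $\int\psi(x)^2dx\ge\int\psi(\theta x)^2dx$. By Lemma 2 and $\sum_i(y_i\cdot x)^2\le|x|^2$,
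$$\int_1^2\log\psi(\theta x)^2\,d\theta\ge\log P(x)^2-6k-16|x|^2-112|x|^2 .$$
Averaging over $\theta\in[1,2]$ and using Jensen's inequality, we get
$$\int\psi^2\ge e^{-6k}\int P(x)^2e^{-128|x|^2}dx=e^{-6k}\Big(\frac{\sqrt{2\pi}}{16}\Big)^n\ge e^{-\mu}.\tag{4}$$

*Step 2: the growth of $\psi$.* Let $H_j$ be the Hermite polynomials, orthonormal for the standard Gaussian measure. Mehler's formula states that, for $a,b\in\mathbb C$ and $0<\rho<1$,
$$\sum_{j\ge0}\rho^jH_j(a)H_j(b)=\frac1{\sqrt{1-\rho^2}}\exp\frac{2\rho ab-\rho^2(a^2+b^2)}{2(1-\rho^2)} .$$
For $b=\bar a$, the exponent is at most $\rho|a|^2/(1-\rho)$.

Expand $P(\cdot/16)$ in the products $H_\alpha$ of total degree $|\alpha|\le k$. The coefficients form a unit vector. The Cauchy–Schwarz inequality and Mehler's formula with $\rho=1/257$ give
$$|P(z)|^2\le\rho^{-k}\sum_\alpha\rho^{|\alpha|}|H_\alpha(16z)|^2\le257^k(1-\rho^2)^{-n/2}e^{|z|^2}\le e^{\mu+|z|^2}.$$
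For $\zeta\in\mathbb C$ we have
$$|(1+\zeta)e^{-\zeta}|^2=(1+2\operatorname{Re}\zeta+|\zeta|^2)e^{-2\operatorname{Re}\zeta}\le e^{|\zeta|^2}.$$
Since $\sum_i|y_i\cdot z|^2\le|z|^2$, it follows that, for $x,v\in\mathbb R^n$,
$$|\psi(x+\mathrm iv)|^2\le e^{\mu-2|x|^2+6|v|^2}.\tag{5}$$

*Step 3: second moments.* Let $\hat\psi$ be the unitary Fourier transform of $\psi$. Let $X$ and $\Xi$ have densities proportional to $\psi^2$ and $|\hat\psi|^2$. By (4) and (5),
$$\mathbb E\,e^{|X|^2}\le e^{2\mu}\pi^{n/2}\le e^{3\mu}.$$
The function $\psi$ is a polynomial times a Gaussian, so $x\mapsto\psi(x+\mathrm iv)$ has Fourier transform $e^{-\xi\cdot v}\hat\psi(\xi)$. Plancherel's identity, (4) and (5) give
$$\mathbb E\,e^{-2\Xi\cdot v}\le e^{2\mu+6|v|^2}(\pi/2)^{n/2}.$$
Averaging over a centred Gaussian $v$ with covariance $I/24$ yields
$$\mathbb E\,e^{|\Xi|^2/12}\le e^{2\mu}\pi^{n/2}\le e^{3\mu}.$$
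By Jensen's inequality, $\mathbb E|X|^2\le3\mu$ and $\mathbb E|\Xi|^2\le36\mu$.

*Step 4: conclusion.* Let $E(x)$ be the total of the two sums in (3). Off the zero set of $\psi$, which has measure zero,
$$(E+4n)\psi^2=-\psi^2\Delta\log|\psi|=|\nabla\psi|^2-\psi\Delta\psi .$$
The right-hand side has integral $2\int|\nabla\psi|^2$. Hence $\mathbb E\,E(X)\le2\,\mathbb E|\Xi|^2\le72\mu$. The mean of the left-hand side of (3) is therefore at most $75\mu\le450(k+n)$. ∎

**Definition 4 (Spread vector).** A random vector $V$ in $\mathbb R^n$ is *spread* if, for every unit vector $u$, the variable $u\cdot V$ has a density bounded by $\pi$.

Among densities bounded by $\pi$, the centred uniform one has the least second moment. Hence a spread vector satisfies
$$\mathbb E\,VV^T\succeq\frac{I}{12\pi^2}.\tag{6}$$

**Lemma 4.** *If $Y^TY=I$, then there is a spread vector $V$ with $|YV|_\infty\le1/2$.*

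*Proof.* Let $y_i$ be the nonzero rows of $Y$ and let $D=\{v:|Yv|_\infty<1/2\}$. On $D$, let $\phi$ be the positive multiple of $\prod_i\cos(\pi y_i\cdot v)$ with $\int_D\phi^2=1$. Let $V$ have density $\phi^2$ on $D$.

The density of $y_i\cdot V$ has the form $\cos^2(\pi s)\,m_i(s)$ on $(-\frac12,\frac12)$, where $m_i$ is a marginal of an even log-concave function. Such a marginal is even and log-concave (Prékopa, 1973), so it is nonincreasing in $|s|$. Chebyshev's integral inequality gives $\int m_i\cos^2(\pi s)\,ds\ge\frac12\int m_i\,ds$. In other words,
$$\mathbb E\cos^{-2}(\pi y_i\cdot V)\le2 .$$

Let $u$ be a unit vector. Since $\phi$ vanishes on the boundary of $D$, integration by parts gives
$$2\int_D(\partial_u\phi)^2=-\int_D\phi^2\,\partial_u^2\log\phi=\pi^2\sum_i(y_i\cdot u)^2\,\mathbb E\cos^{-2}(\pi y_i\cdot V)\le2\pi^2 .$$
On each line parallel to $u$, the maximum of $\phi^2$ is at most the integral of $|\phi\,\partial_u\phi|$ over that line. So the density of $u\cdot V$ is at most $\int_D|\phi\,\partial_u\phi|$, which is at most $\pi$ by the Cauchy–Schwarz inequality. ∎

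**Proposition 1.** *Let $V$ be spread, and let $h_1,\dots,h_W$ be nonconstant affine functions on $\mathbb R^n$. There is a point $x$, within distance $1/4$ of the support of $V$, at which no $h_j$ vanishes and for which the matrix $Z$ with rows $\nabla h_j/h_j(x)$ satisfies*
$$\|Z\|_1\le C\Lambda_n(W).$$

*Proof.* We may assume $W\ge1$ and $|\nabla h_j|=1$. We treat the two terms in the definition of $\Lambda_n$ separately.

*The bound $W+n^{3/2}$.* Let $s=n/(W+n^{3/2})$, so that $s\le n^{-1/2}$. Since $V$ is spread,
$$\mathbb E\sum_j\min\{1,s^2/h_j(V)^2\}\le4\pi sW\le13n .$$
Fix a point $w$ in the support of $V$ at which this sum is at most $13n$. Call $j$ *near* if $|h_j(w)|\le s$, and *far* otherwise. There are at most $13n$ near indices. For far $j$, put $y_j=\nabla h_j/h_j(w)$, so that $\sum_{\rm far}|y_j|^2\le13n/s^2$. Define
$$G=\Big(\frac{320}{s}\Big)^2I+\sum_{\rm far}y_jy_j^T,\qquad\text{so that}\quad\operatorname{tr}G\le\frac{Cn}{s^2}.$$

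Substitute $x=w+G^{-1/2}\xi$. For far $j$ we have $h_j(x)/h_j(w)=1+(G^{-1/2}y_j)\cdot\xi$, and the vectors $G^{-1/2}y_j$ satisfy the hypothesis of Lemma 3. Apply that lemma with the near functions as the $\ell_j$. Since $450\cdot14\le80^2$, we obtain a point at which no $h_j$ vanishes and
$$|\xi|^2+\|ZG^{-1/2}\|_2^2\le80^2n .$$
Thus $|x-w|\le80\sqrt n\,s/320\le1/4$. By Lemma 1,
$$\|Z\|_1\le\|ZG^{-1/2}\|_2\,\|G^{1/2}\|_2\le\frac{Cn}s=C(W+n^{3/2}).$$

*The bound $W\log(en)$.* Let $s=n/W$ and $s_0=1/(8\pi W)$. The probability that $|h_j(V)|\le s_0$ for some $j$ is at most $1/4$. Moreover,
$$\mathbb E\sum_{s_0<|h_j(V)|\le s}\frac1{|h_j(V)|}\le2\pi W\log(8\pi n),\qquad\mathbb E\sum_{|h_j(V)|>s}\frac1{h_j(V)^2}\le\frac{2\pi W^2}n .$$
By Markov's inequality, the support contains a point $x$ at which all $|h_j(x)|>s_0$ and both sums are at most four times these bounds.

The rows of $Z$ counted in the first sum form a matrix whose nuclear norm is at most the sum of their lengths. The other rows form a matrix whose nuclear norm is at most $\sqrt n$ times its Frobenius norm. Hence $\|Z\|_1\le CW\log(en)$. ∎

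Since $h_j(x+v)=h_j(x)(1+(Zv)_j)$, no $h_j$ vanishes at $x+v$ when $|Zv|_\infty<1$.

**Proposition 2.** *Suppose that $g$ is within $\varepsilon$ of an affine function on $\mathcal B(x,Y)$. Suppose also that $\nabla^2g=A$ on this box, or that $\nabla^2g\succeq A\succeq0$ on it. Then, for every $d\ge1$,*
$$\|A\|_{1/(2d+1)}\le96\pi^2\varepsilon\,\Big(\sum_is_i(Y)^{1/d}\Big)^{2d}.$$

*Proof.* If $|Yv|_\infty<1$, then $|g(x+v)+g(x-v)-2g(x)|\le4\varepsilon$. Under either hypothesis, this gives $|v^TAv|\le4\varepsilon$. Put $R=(Y^TY)^{1/2}$, $\tilde Y=YR^{-1}$ and $B=R^{-1}AR^{-1}$. Then $\tilde Y^T\tilde Y=I$, and
$$|v^TBv|\le4\varepsilon\quad\text{whenever }|\tilde Yv|_\infty<1.\tag{7}$$

Let $U$ be a symmetric orthogonal matrix with $BU=UB=|B|$, where $|B|=(B^2)^{1/2}$. The matrix obtained by stacking $\tilde Y/\sqrt2$ and $\tilde YU/\sqrt2$ has orthonormal columns. By Lemma 4, there is a spread vector $V$ for which $|\tilde YV|_\infty$ and $|\tilde YUV|_\infty$ are at most $1/\sqrt2$. Applying (7) to $v_\pm=(V\pm UV)/2$ gives
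$$V^T|B|V=v_+^TBv_+-v_-^TBv_-\le8\varepsilon .$$
Taking expectations and using (6), we get $\|B\|_1\le96\pi^2\varepsilon$.

Finally, $A=RBR$, so Lemma 1 gives $\|A\|_{1/(2d+1)}\le\|R\|_{1/d}\|B\|_1\|R\|_{1/d}$. The singular values of $R$ are those of $Y$. ∎

### Proof of Theorem 1

Let $\omega_\ell$ be the number of units in layer $\ell$. We construct nested boxes $\mathcal B_\ell=\mathcal B(x_\ell,Y_\ell)$ such that all units of layers $1,\dots,\ell$ are affine on $\mathcal B_\ell$ and
$$\|R_\ell R_{\ell-1}^{-1}\|_1\le C\Lambda_n\big((t-1)\omega_\ell\big),\qquad\text{where }R_\ell=(Y_\ell^TY_\ell)^{1/2}.\tag{8}$$

Given $\mathcal B_{\ell-1}$, use the coordinates $\xi=R_{\ell-1}(x-x_{\ell-1})$. In these coordinates the box is $\mathcal B(0,\tilde Y)$ with $\tilde Y^T\tilde Y=I$, and the input of each unit of layer $\ell$ is affine on it. Subtract each threshold of $\sigma$ from each nonconstant input. This gives at most $(t-1)\omega_\ell$ affine functions $h_j$.

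Apply Proposition 1 with the vector of Lemma 4, and let $\xi^*$ and $Z$ be the resulting point and matrix. The rows of $\tilde Y$ have length at most one, so $|\tilde Y\xi^*|_\infty\le3/4$. Let $Y'$ be obtained by stacking $4\tilde Y$ and $Z$. Then $\mathcal B(\xi^*,Y')\subset\mathcal B(0,\tilde Y)$, and no $h_j$ vanishes on the smaller box. On that box, the input of each unit of layer $\ell$ is either constant or avoids all thresholds, so the unit is affine.

Let $\mathcal B_\ell$ be this box in the original coordinates, so that $Y_\ell=Y'R_{\ell-1}$. The matrices $R_\ell R_{\ell-1}^{-1}$ and $Y'$ have the same singular values, and $\|Y'\|_1\le4n+\|Z\|_1$. This proves (8).

The network is affine on $\mathcal B_d$. Since $R_0=I$, we have $R_d=(R_dR_{d-1}^{-1})\cdots(R_1R_0^{-1})$. Lemma 1, the inequality of arithmetic and geometric means, and the concavity of $\Lambda_n$ give
$$\sum_is_i(Y_d)^{1/d}=\|R_d\|_{1/d}^{1/d}\le C\prod_{\ell=1}^d\Lambda_n\big((t-1)\omega_\ell\big)^{1/d}\le C\Lambda_n\big((t-1)\omega\big).\qquad∎$$

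### Proof of Theorem 2

(a) Let the columns of the $n\times r$ matrix $Q$ be orthonormal eigenvectors for the nonzero eigenvalues of $A$. The map $\xi\mapsto\frac12(\mathbf 1+Q\xi)$ sends the box $\mathcal B(0,Q)\subset\mathbb R^r$ into $[0,1]^n$. Composing with this map turns $f$ into a network in $\mathbb F_\sigma(N,d)$ with $r$ inputs, and it replaces $A$ by $\frac14Q^TAQ$. Theorem 1 and Proposition 2 give
$$\tfrac14\|A\|_q\le96\pi^2\varepsilon\,\big(C\Lambda_r((t-1)\omega)\big)^{2d}.$$
Taking $2d$-th roots proves (2).

(b) Fix $a>0$. Suppose that, along a sequence $\varepsilon\to0$, there are $\varepsilon$-approximations with $(t-1)\omega\le a\varepsilon^{-1/(2d)}$. Put $W=2a\varepsilon^{-1/(2d)}$, which eventually exceeds $\Lambda_n((t-1)\omega)$.

Use the substitution from (a) with $Q=I$, and take the box of Theorem 1. Shrink this box by appending the rows of $(W/n)^dI$ to its matrix. Each $s_i$ becomes $(s_i^2+(W/n)^{2d})^{1/2}$, so $\sum_is_i^{1/d}$ remains at most $CW$.

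The new box has diameter $O(\sqrt\varepsilon)$ as $\varepsilon\to0$. By the uniform continuity of $\nabla^2g$, on this box $g$ differs by $o(\varepsilon)$ from its second-order Taylor polynomial at the centre. For small $\varepsilon$, Proposition 2 applies to that polynomial with error $2\varepsilon$. Hence, for some $x\in\mathcal R$,
$$\|\nabla^2g(x)\|_q\le C\varepsilon(CW)^{2d}=C(2Ca)^{2d}.$$
Therefore $a\ge c\min_x\|\nabla^2g(x)\|_q^{1/(2d)}$, which proves (b). ∎

### Proof of Theorem 3

**Lemma 5.** *Let $K,m\ge1$ be integers.*

*(a) Some network with activation $\sigma_t$, at most $d$ layers and at most $d(K/(t-1)+2)$ units approximates $u^2$ on $[0,1]$ within $K^{-2d}$.*

*(b) Some ReLU network $f$ with at most $d$ layers and at most $C(dK+m)$ units satisfies $|f(u)-u^2|\le m^2K^{-2d}(u^2+4^{-m})$ on $[-1,1]$.*

*Proof.* On $[0,1]$ define
$$S(u)=Ku+2K\sum_{l=1}^{K-1}(-1)^l\Big(u-\frac lK\Big)_+,\qquad D(u)=\Big(1-\frac1K\Big)u-\frac2K\sum_{l=1}^{K-1}\Big(u-\frac lK\Big)_+ .$$
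At the points $l/K$, the function $S$ alternates between $0$ and $1$, and $D$ interpolates $u(1-u)$. Consequently,
$$u(1-u)=D(u)+K^{-2}S(u)(1-S(u)).\tag{9}$$

(a) Put $u_0=u$ and $u_{j+1}=S(u_j)$. By (9), the function $u-\sum_{j=0}^{d-1}K^{-2j}D(u_j)$ is within $K^{-2d}$ of $u^2$.

Both $S$ and $D$ are linear combinations of $u$ and of the two sums of $(u-l/K)_+$ over odd and over even $l$. A single unit computes $t-1$ consecutive terms of either sum, because
$$\frac2K\,\sigma_t\Big(\frac{Ku-l}2\Big)=\sum_{j=0}^{t-2}\Big(u-\frac{l+2j}K\Big)_+ .$$
Terms with $l+2j\ge K$ vanish on $[0,1]$. So each layer needs at most $K/(t-1)+2$ units.

(b) Cut $[-1,1]$ at $0$ and at $\pm2^{-j}$ for $1\le j\le m$. Each resulting interval $J$ satisfies $|J|^2\le u^2+4^{-m}$ for $u\in J$. Divide each $J$ into $2\lceil K/m\rceil$ equal cells, and let $\eta(u)$ be the squared length of the cell containing $u$.

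Let $u_1$ be affine on each cell, equal to $0$ at the endpoints of every $J$, and alternately $0$ and $1$ at the endpoints of the cells. Put $u_{j+1}=S(u_j)$, and let $F$ be the piecewise linear interpolant of $u^2$ on the cells. Then $u^2=F-\eta u_1(1-u_1)$. By (9), the function
$$f=F-\sum_{j=1}^{d-1}K^{-2(j-1)}\eta D(u_j)$$
is within $\eta K^{-2(d-1)}\le m^2K^{-2d}|J|^2$ of $u^2$ on $J$.

It remains to compute $f$. The step function $\eta$ is positive and jumps only at endpoints of the intervals $J$, where all the continuous functions $u_j$ vanish. Choose disjoint neighbourhoods of these points in which $\eta u_j\le(\min\eta)/K$ for all $j\le d$. Let $\tilde\eta$ be continuous, equal to $\eta$ outside these neighbourhoods, and affine inside each of them. For $l\ge1$,
$$\eta\,(u_j-l/K)_+=(\eta u_j-l\tilde\eta/K)_+,$$
since both sides vanish in the neighbourhoods.

The first layer computes the continuous piecewise linear functions $F$, $\eta u_1$ and $\tilde\eta$ with $C(K+m)$ units. Layer $j+1$ then computes $\eta D(u_j)$ and $\eta u_{j+1}$ with $K-1$ units. ∎

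Under the assumptions of Theorem 3, $g$ is an affine function plus $\frac12\sum_{i=1}^r\lambda_i(a_i\cdot x)^2$, where the $a_i$ are unit vectors with at most two nonzero entries. Each $a_i\cdot x$ ranges over an interval of length at most $\sqrt2$.

Let $p_i=|\lambda_i|^q/\sum_j|\lambda_j|^q$, so that $|\lambda_i|=p_i^{2d+1}\|A\|_q$. Approximate the $i$-th square by Lemma 5(a) with $K_i=\lceil p_iT\rceil$. The total error is at most
$$\sum_i|\lambda_i|K_i^{-2d}\le\|A\|_qT^{-2d}\sum_ip_i=\varepsilon .$$
The number of units is at most $d\sum_i(K_i/(t-1)+2)\le dT/(t-1)+3dr$. ∎

### Proof of Theorem 4

**Lemma 6.** *One can write $A=\sum_{i=1}^r\beta_ia_ia_i^T$, with $r\le n$ and all $\beta_i\ne0$, so that $\sum_i|\beta_i|^q\le\Phi(A)^q$ and the weights $p_i=|\beta_i|^q/\sum_j|\beta_j|^q$ satisfy*
$$\sum_ip_i(a_i\cdot x)^2\le2\qquad\text{for all }x\in\mathcal R.$$

*Proof.* The set $\mathcal M'=\frac12(\mathcal M+I/n)$ is a compact convex subset of $\mathcal M$, and its elements are positive definite. Let $M$ maximize $F(M)=\|M^{1/2}AM^{1/2}\|_q^q$ over $\mathcal M'$. Write
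$$B=M^{1/2}AM^{1/2}=\sum_i\beta_ie_ie_i^T$$
with orthonormal $e_i$ and nonzero $\beta_i$, and put $a_i=M^{-1/2}e_i$. Only the last assertion needs proof.

Given $M'\in\mathcal M'$, let $M_s=M+s(M'-M)$ and $E=M^{-1/2}M'M^{-1/2}-I$. The matrix $M_s^{1/2}AM_s^{1/2}$ has the same eigenvalues as
$$B_s=(I+sE)^{1/2}B(I+sE)^{1/2},$$
whose rank does not depend on $s$. So, for small $s$, we have $F(M_s)=\operatorname{tr}\chi(B_s)$, where $\chi$ is smooth, vanishes near $0$, and equals $|\cdot|^q$ near each $\beta_i$. The derivative at $s=0$ is
$$\tfrac12\operatorname{tr}\big(\chi'(B)(EB+BE)\big)=q\sum_i|\beta_i|^q\,(a_i^TM'a_i-1).$$
By maximality this is nonpositive, so $\sum_ip_ia_i^TM'a_i\le1$. For $x\in\mathcal R$ we have $xx^T\in\mathcal M$, and we take $M'=\frac12(xx^T+I/n)$. ∎

*Upper bound.* By Lemma 6, $|a_i\cdot x|\le\sqrt{2/p_i}$ on $\mathcal R$. Apply Lemma 5(b) to $\sqrt{p_i/2}\,(a_i\cdot x)$ with $m=\lceil L\rceil$ and $K_i=\lceil2p_iTm^{1/d}\rceil$. We have $|\beta_i|\le p_i^{2d+1}\Phi(A)$ and $4^m\ge n$. So the error in $\frac12\sum_i\beta_i(a_i\cdot x)^2$ is at most
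$$\sum_i\frac{|\beta_i|}2\,m^2K_i^{-2d}\Big((a_i\cdot x)^2+\frac{2\cdot4^{-m}}{p_i}\Big)\le\frac\varepsilon8\sum_i\big(p_i(a_i\cdot x)^2+2\cdot4^{-m}\big)\le\varepsilon .$$
The number of units is at most $C\sum_i(dK_i+m)\le C(dTL^{1/d}+dn+nL)$.

*Lower bound.* Let $M\in\mathcal M$ be positive definite, and let $|\cdot|_{\mathcal R}$ be the norm with unit ball $\mathcal R$. For both domains, $|M^{1/2}v|_{\mathcal R}\le|v|$. Put $\tau=\sqrt2$ for the ball and $\tau=\sqrt{2\log(4n)}$ for the cube.

A standard Gaussian vector $\Gamma$ satisfies $|M^{1/2}\Gamma|_{\mathcal R}\le\tau$ with probability at least $1/2$. This follows from Markov's inequality for the ball and from the union bound for the cube. Conditioning on this event gives a spread vector $V$. The substitution $x=M^{1/2}\xi/(\tau+1)$ maps every point within distance $1$ of the support of $V$ into $\mathcal R$.

Run the proof of Theorem 1 in the variable $\xi$, with $R_0=I$ and a modified first step. In that step, apply Proposition 1 to this vector $V$, and obtain $Y_1$ by stacking $4\sqrt n\,I$ and $Z$. The first box then lies within distance $1/2$ of the support of $V$, and $\|Y_1\|_1\le C(\omega_1+n^{3/2})$. The remaining steps are unchanged. They give a box on which the network is affine, with $\sum_is_i(Y_d)^{1/d}\le C(\omega+n^{3/2})$. By Proposition 2,
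$$\frac{\|M^{1/2}AM^{1/2}\|_q}{(\tau+1)^2}\le96\pi^2\varepsilon\,\big(C(\omega+n^{3/2})\big)^{2d}.$$
Positive definite matrices are dense in $\mathcal M$, and $(\tau+1)^2\le C\kappa$. Taking the supremum over $M$ gives the lower bound.

*The value for the ball.* Here $\|M^{1/2}\|_2\le1$, so Lemma 1 gives $\Phi(A)\le\|A\|_{1/(2d)}$. Equality holds for $M=|A|^{1/(2d)}/\operatorname{tr}|A|^{1/(2d)}$. This gives the stated formula for $T$. ∎
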